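# Angluin-Style Learning of NFA: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Bollig, Habermehl, Kern, and Leucker that the algorithm NL\* learns the canonical residual finite-state automaton (RFSA) of a regular language with $O(n^2)$ equivalence queries and $O(m|\Sigma|n^3)$ membership queries. Here, $n$ is the size of the minimal deterministic automaton and $m$ is the length of the longest counterexample. The bounds come from one integer, at most $2n^2$, that grows from each hypothesis to the next. The output is shown to be canonical by observing that every reachable set of states is downward closed. The argument does not rely on RFSA-consistency, so the theorem also holds when that test is removed.

## 1 Introduction

Automata learning provides models of systems that can only be observed from the outside. In the setting of Angluin [1], a learner identifies a regular language $L$ by asking whether given words belong to $L$ and whether given automata accept $L$. Her algorithm L\* finds the minimal deterministic finite-state automaton (DFA). Its analysis is easy, because every counterexample leads to a hypothesis with more states.

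Non-deterministic automata (NFA) may be exponentially smaller. Denis et al. [6] singled out a canonical one for each regular language, the *canonical RFSA*, and Bollig et al. [4] designed NL\* to learn it. Their main result [4, Theorem 3] is that NL\* succeeds with $O(n^2)$ equivalence queries and $O(m|\Sigma|n^3)$ membership queries.

This is harder to prove, since a counterexample need not increase the number of states. The proof in [4] uses a measure with four components. Two of them, the number of prime rows and the number of strict inclusions between rows, can both rise and fall. The measure is followed through three kinds of table extension, and new inclusions are charged to new rows. A further four lemmas and a theorem show that the output is canonical, using a condition on tables called *RFSA-consistency*.

We know of no simpler proof in later work. Chubachi et al. [5] extend NL\* to symbolic automata and follow the original correctness proof. Moerman and Sammartino [10] treat a nominal variant by lattice theory, again with a consistency condition. Related learners have short termination arguments that count distinct columns [2] or unions of rows [8], but both numbers can be exponential in $n$.

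In this paper, we simplify both halves of the proof.

- **Correctness.** The set of states that a hypothesis reaches on any word is downward closed under inclusion of rows. For a correct hypothesis, this directly expresses every residual of $L$ as a union of residuals of access words. Lemmas 1 and 3 of [4], the two that invoke consistency, are no longer needed.
- **Termination.** We count refuted inclusions among *all residuals of $L$*, including those that the learner has not met. This count never falls, so there is no need to track how rows appear or split, and nothing to charge. It suffices to compare one integer at consecutive equivalence queries.

Several ingredients are borrowed. From [4], we keep Lemma 2, its use in showing that a counterexample changes the hypothesis, and the idea of measuring progress by upper rows, primes, and inclusions. That a prime row is reached by its own access word is Lemma 4 of [4], which has a precursor in [6]. Ganty et al. [7] view NL\* as refining a quasiorder on words, and our count measures this refinement. Vaandrager et al. [12] analyze a deterministic learner with a single integer that counts, among other things, separated pairs. The only result that we use without proof is the Myhill–Nerode theorem.

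## 2 Preliminaries

Throughout, $\Sigma$ is a finite non-empty alphabet and $L\subseteq\Sigma^*$ is the regular language to be learned. We write $\epsilon$ for the empty word and $\mathit{Suff}(w)$ for the set of suffixes of $w$, which includes $\epsilon$ and $w$.

### 2.1 Automata and Residuals

An NFA $\mathcal A=(Q,Q_0,F,\delta)$ has states $Q$, initial states $Q_0$, final states $F$, and transitions $\delta:Q\times\Sigma\to2^Q$. We extend $\delta$ to sets of states and to words. The language of a state is $L_q=\{w\mid\delta(q,w)\cap F\neq\emptyset\}$, and $L(\mathcal A)=\bigcup_{q\in Q_0}L_q$.

The *residuals* of $L$ are the languages $x^{-1}L=\{v\mid xv\in L\}$ for $x\in\Sigma^*$. They form the set $\mathit{Res}(L)$. By the Myhill–Nerode theorem [11], $|\mathit{Res}(L)|$ is the number of states of the minimal complete DFA for $L$.

**Definition 1 (Prime and Composed Sets).** *A member of a finite family of sets is* composed *if it is the union of one or more other members, and* prime *if it is not.*

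**Definition 2 (Canonical RFSA).** *The states of the canonical RFSA $\mathcal R(L)$ are the prime members of $\mathit{Res}(L)$. A state $X$ is initial iff $X\subseteq L$, and final iff $\epsilon\in X$. There is an $a$-transition from $X$ to $Y$ iff $Y\subseteq a^{-1}X$.*

### 2.2 Queries

A *membership query* reveals whether a chosen word lies in $L$. An *equivalence query* submits an NFA $\mathcal H$, the *hypothesis*. It succeeds if $L(\mathcal H)=L$. Otherwise, it returns an arbitrary word on which $L(\mathcal H)$ and $L$ disagree, called a *counterexample*.

## 3 Learning the Canonical RFSA

### 3.1 From Closed Tables to RFSA

**Definition 3 (Table).** *A* table *is a pair $\mathcal T=(U,V)$ of finite sets of words, both containing $\epsilon$, with $V$ suffix-closed. For $x\in\Sigma^*$, let*
$$\mathit{row}(x)=x^{-1}L\cap V.$$
*We require that distinct words of $U$ have distinct rows. The* rows of $\mathcal T$ *are the sets $\mathit{row}(x)$ with $x\in U\cup U\Sigma$, and those with $x\in U$ are the* upper rows*. A row is* prime *if it is prime in the family of all rows of $\mathcal T$.*

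In [4], rows are written as vectors over $\{+,-\}$, and union and inclusion are called join and covering. We check in Section 3.2 that the tables built by NL\* meet our distinctness requirement.

**Definition 4 (Closedness and Consistency).** *A table is* RFSA-closed *if every prime row is an upper row. It is* RFSA-consistent *if $\mathit{row}(u')\subseteq\mathit{row}(u)$ implies $\mathit{row}(u'a)\subseteq\mathit{row}(ua)$ whenever $u,u'\in U$ and $a\in\Sigma$.*

Consistency is needed only to state the algorithm. In this subsection, $\mathcal T$ is any RFSA-closed table.

**Definition 5 (Hypothesis).** *Let $P=\{p\in U\mid \mathit{row}(p)\text{ is prime}\}$. For a word $x$, let*
$${\downarrow}x=\{p\in P\mid\mathit{row}(p)\subseteq\mathit{row}(x)\}.$$
*The hypothesis of $\mathcal T$ is the NFA $\mathcal R_{\mathcal T}=(P,\ {\downarrow}\epsilon,\ P\cap L,\ \delta)$ with $\delta(p,a)={\downarrow}(pa)$.*

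This is the automaton of [4, Definition 11], with the state $\mathit{row}(p)$ renamed to its access word $p$.

**Lemma 1.**

1. *For $x\in U\cup U\Sigma$, the set ${\downarrow}x$ is non-empty and $\mathit{row}(x)=\bigcup_{p\in{\downarrow}x}\mathit{row}(p)$.*
2. *If $p\in P$ and $\mathit{row}(p)=\bigcup_{u\in G}\mathit{row}(u)$ for a non-empty set $G\subseteq U$, then $p\in G$.*

*Proof:* 1. A composed row is a union of strictly smaller rows. By induction on size, every row is a union of one or more prime rows. By closedness, these are rows of words in $P$.

2\. Being prime, $\mathit{row}(p)$ equals $\mathit{row}(u)$ for some $u\in G$. Distinct words of $U$ have distinct rows, so $p=u$. □

Next, we see that the hypothesis makes no mistakes on $V$.

**Lemma 2.** *We have $L_p\cap V=\mathit{row}(p)$ for all $p\in P$, and $L(\mathcal R_{\mathcal T})\cap V=L\cap V$.*

*Proof:* We show by induction on the length of $v\in V$ that, for all $p\in P$, we have $v\in L_p$ iff $pv\in L$. For $v=\epsilon$, this is the definition of the final states. If $av\in V$, then $v\in V$, and the induction hypothesis and Lemma 1(1) give
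$$av\in L_p\iff v\in\bigcup_{q\in{\downarrow}(pa)}L_q\iff v\in\bigcup_{q\in{\downarrow}(pa)}\mathit{row}(q)\iff pav\in L.$$
Consequently, $L(\mathcal R_{\mathcal T})\cap V=\bigcup_{p\in{\downarrow}\epsilon}\mathit{row}(p)=\mathit{row}(\epsilon)=L\cap V$. □

These two facts suffice to identify a correct hypothesis.

**Theorem 1.** *If $\mathcal T$ is RFSA-closed and $L(\mathcal R_{\mathcal T})=L$, then $p\mapsto p^{-1}L$ is an isomorphism from $\mathcal R_{\mathcal T}$ to $\mathcal R(L)$.*

*Proof:* Let $S(x)=\delta({\downarrow}\epsilon,x)$ be the set of states reached on $x\in\Sigma^*$. Since $\mathcal R_{\mathcal T}$ accepts $L$,
$$x^{-1}L=\bigcup_{q\in S(x)}L_q.\tag{1}$$
By construction, $S(x)$ is a union of one or more of the non-empty sets ${\downarrow}y$ with $y\in U\cup U\Sigma$. It is therefore non-empty and *downward closed*: $p\in S(x)$ implies ${\downarrow}p\subseteq S(x)$.

Let $p\in P$. Put $x=p$ in (1) and intersect with $V$. By Lemma 2, we get $\mathit{row}(p)=\bigcup_{q\in S(p)}\mathit{row}(q)$. Hence $S(p)\subseteq{\downarrow}p$ and, by Lemma 1(2), $p\in S(p)$.

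Whenever $p\in S(x)$, we thus have $\{p\}\subseteq S(p)\subseteq S(x)$, which (1) turns into $L_p\subseteq p^{-1}L\subseteq x^{-1}L$. Taking the union over $p\in S(x)$ yields
$$x^{-1}L=\bigcup_{p\in S(x)}p^{-1}L.\tag{2}$$
We read off the isomorphism from this equation.

*States.* The map is injective because the words of $P$ have distinct rows. By (2), its image contains every prime residual. To see that $p^{-1}L$ is prime, suppose that $p^{-1}L=x_1^{-1}L\cup\dots\cup x_k^{-1}L$. Expand each term by (2) and intersect with $V$. Lemma 1(2) gives $p\in S(x_i)$ for some $i$. Then $p^{-1}L\subseteq x_i^{-1}L$ by (2), so these two residuals are equal.

*Final states.* We have $p\in L$ iff $\epsilon\in p^{-1}L$.

*Initial states and transitions.* Let $x=\epsilon$, or let $x=qa$ with $q\in P$ and $a\in\Sigma$. By Definitions 2 and 5, we must show for $p\in P$ that
$$p\in{\downarrow}x\iff p^{-1}L\subseteq x^{-1}L.$$
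We have ${\downarrow}x\subseteq S(x)$, by definition if $x=\epsilon$ and because $q\in S(q)$ if $x=qa$. So (2) gives the direction from left to right. For the converse, intersect with $V$. □

### 3.2 The Algorithm and its Complexity

Table 1 shows NL\* in our notation. At the start, and whenever $U$ or $V$ grows, the learner asks a membership query for each new word of $(U\cup U\Sigma)V$.

```
 1  U := {ε};  V := {ε}
 2  repeat
 3     while T = (U,V) is not both RFSA-closed and RFSA-consistent do
 4        if T is not RFSA-closed then
 5           choose u ∈ U, a ∈ Σ such that row(ua) is prime
                and is not an upper row;  add ua to U
 6        if T is not RFSA-consistent then
 7           choose u,u' ∈ U, a ∈ Σ, v ∈ V such that row(u') ⊆ row(u),
                u'av ∈ L and uav ∉ L;  add av to V
 8     submit R_T to an equivalence query
 9     if a counterexample w is returned then add Suff(w) to V
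10  until the equivalence query succeeds
11  return R_T
```

**Table 1.** The algorithm NL\* of Bollig et al. [4]

The choices in lines 5 and 7 exist by Definition 4. Moreover, $(U,V)$ is always a table: lines 7 and 9 keep $V$ suffix-closed, line 5 adds a word whose row is not yet an upper row, and distinct rows stay distinct when $V$ grows.

We can now prove the theorem of [4], with explicit constants.

**Theorem 2.** *Suppose that the minimal DFA for $L$ has $n$ states. Every run of NL\* terminates and returns $\mathcal R(L)$, up to isomorphism. It asks at most $2n^2$ equivalence queries and at most $3m(|\Sigma|+1)n^3$ membership queries, where $m$ is the length of the longest counterexample, or $1$ if there is none.*

*Proof:* By Theorem 1, any automaton returned is isomorphic to $\mathcal R(L)$. It remains to count steps. Let
$$D=\{(X,Y)\in\mathit{Res}(L)^2\mid X\cap V\not\subseteq Y\cap V\}$$
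be the set of inclusions between residuals that $V$ refutes. This set can only grow during a run, and $|D|\le n(n-1)$. For all words $x$ and $y$,
$$\mathit{row}(x)\subseteq\mathit{row}(y)\iff(x^{-1}L,\,y^{-1}L)\notin D.\tag{3}$$

*The inner loop.* The words of $U$ have distinct rows and hence distinct residuals. So $|U|\le n$, and line 5 is executed fewer than $n$ times in total. Each execution of line 7 adds the new pair $(u'^{-1}L,u^{-1}L)$ to $D$, so there are at most $n(n-1)$ of them.

*Equivalence queries.* For an RFSA-closed table, let
$$\Phi=n|U|+|P|+|D|.$$
Then $1\le\Phi\le n^2+n+n(n-1)=2n^2$. Let $\mathcal T$ and $\mathcal T'$ be the tables at two consecutive equivalence queries, and write $U'$, $P'$, and so on for the data of $\mathcal T'$. We claim that $\Phi<\Phi'$.

If $U\ne U'$, then $|P|\le|U|<|U'|\le n$. Hence $n|U|+|P|<n|U'|$, and the claim follows.

Suppose that $U=U'$, and let $p\in P$. By Lemma 1(1) for $\mathcal T'$, we have $\mathit{row}'(p)=\bigcup_{q\in G}\mathit{row}'(q)$ for a non-empty set $G\subseteq P'\subseteq U$. Intersecting with $V$ and applying Lemma 1(2) to $\mathcal T$ gives $p\in G$. Thus $P\subseteq P'$, as well as $D\subseteq D'$. If both were equalities, then (3) and Definition 5 would give $\mathcal R_{\mathcal T}=\mathcal R_{\mathcal T'}$. But the counterexample to $\mathcal R_{\mathcal T}$ lies in $V'$, so $\mathcal R_{\mathcal T'}$ classifies it correctly by Lemma 2. This proves the claim.

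There are therefore at most $2n^2$ equivalence queries, and the run terminates.

*Membership queries.* By Lemma 2, $\epsilon$ is never a counterexample, so $m\ge1$. Line 7 adds one word to $V$, and line 9 adds at most $m$. Hence
$$|V|\le1+n(n-1)+2mn^2\le3mn^2.$$
Since $|U\cup U\Sigma|\le(|\Sigma|+1)n$, at most $3m(|\Sigma|+1)n^3$ words are queried. □

*Remark 1.* The proof counts the executions of line 7 but never uses that a table is RFSA-consistent. Theorem 2 therefore remains true if lines 6 and 7 are deleted and line 3 tests closedness only. Learning without a consistency test is an older idea. For DFA, adding the suffixes of counterexamples makes the test unnecessary [9], and it is also omitted in [2] and in a variant in [8]. For alternating automata, the learner of [2] can return an automaton that is not residual [3].

*Remark 2.* Definition 1 treats $\emptyset$ as prime, as do the example runs in [4]. If empty unions are admitted, then $\emptyset$ is composed. Our proofs cover that convention too, once the non-emptiness conditions on unions and sets of states are dropped.

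## 4 The Proof by means of an Example

Let $\Sigma=\{a,b\}$ and $L=\{\epsilon,a,ba\}$. The residuals are $L$, $\{\epsilon\}$, $\{a\}$, and $\emptyset$, so $n=4$. Table 2 lists the three equivalence queries of one run.

| $U$ | $V$ | $P$ | $\lvert D\rvert$ | $\Phi$ | $L(\mathcal R_{\mathcal T})$ | Counterexample |
|---|---|---|---|---|---|---|
| $\epsilon,b$ | $\epsilon$ | $\epsilon,b$ | 4 | 14 | $\{\epsilon\}\cup\Sigma^*a$ | $aa$ |
| $\epsilon,b,a,bb$ | $\epsilon,a,aa$ | $b,a,bb$ | 7 | 26 | $\{\epsilon,a\}$ | $ba$ |
| $\epsilon,b,a,bb$ | $\epsilon,a,aa,ba$ | $\epsilon,b,a,bb$ | 7 | 27 | $L$ | none |

**Table 2.** The growth of $\Phi$ while learning $\{\epsilon,a,ba\}$

After the first counterexample, $\mathit{row}(\epsilon)=\{\epsilon,a\}$ is the union of $\mathit{row}(a)=\{\epsilon\}$ and $\mathit{row}(b)=\{a\}$, so $\epsilon$ ceases to be a state. A state can be lost between two hypotheses only if $U$ grows, and then the term $n|U|$ outweighs the loss. The second counterexample changes neither $U$ nor $D$. It makes $\mathit{row}(\epsilon)$ prime again, which the term $|P|$ records.

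## 5 Conclusion

We have proved the correctness and the query bounds of NL\* from two elementary lemmas on closed tables. Downward closure of the reachable sets of states takes the place of RFSA-consistency. Counting refuted inclusions over the fixed set of residuals takes the place of the amortized analysis of rows. The proof applies to the original algorithm, for all choices of the learner and all counterexamples, and equally to the algorithm without its consistency test.
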